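# Existence of the Limit Architecture: A Short Proof of Sufficiency and Counterexamples to Necessity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu, Jia, Meng and Xu model a foundation model as a composition of Lipschitz blocks $T_i$. Their main theorem asserts that the infinite composition, called the limit architecture, exists if and only if (i) $\mathrm{Lip}(T_i)\le1$ for all large $i$, and (ii) $\sum_i\|T_i-T\|<\infty$ for some generalized projection operator $T$. This equivalence is false: piecewise linear blocks on the unit square show that neither condition is necessary. Sufficiency is true at finite width, the setting in which the theorem is stated. We prove it from two elementary lemmas, without using (i), and obtain convergence uniformly in the input. The same lemmas lead to a corrected equivalence. In infinite dimensions we show that (i) and (ii) do not imply even weak convergence, and we include a proof of the nonexpansive case that remains valid.

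## 1 Introduction

Foundation models are built by stacking many similar blocks, so it is natural to ask whether the stack converges as its depth grows. Shu, Jia, Meng and Xu [1] base a theory of emergence and scaling laws on this question. Their main result [1, Theorem 5] characterizes convergence by a bound on the Lip numbers of the blocks and a summability condition, the *condensing property*. Their analysis draws on Lipschitz dual operators, spectral decomposition and weak convergence theory in Banach spaces.

Our aim is a simpler proof. **The theorem cannot be proved at its stated strength, because its necessity half is false.** We prove the sufficiency half in a stronger form and disprove the rest. There are four findings.

- **A short proof of sufficiency.** At finite width, the condensing property alone gives uniform convergence (Theorem 1). The proof follows the worst-case distance from the outputs to the fixed point set. Its only external ingredient is Brouwer's theorem, which shows that this set is nonempty.
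- **Failure of necessity.** Either condition, or both, can fail while the limit architecture exists (Theorem 2).
- **A corrected equivalence.** If the limiting block has more than one fixed point, summability is exactly what guarantees convergence for *all* blocks within prescribed vanishing tolerances (Theorem 3).
- **The role of finite width.** In Hilbert space, sufficiency fails even for weak convergence (Theorem 4). Weak convergence does hold under the extra hypotheses used in the appendix of [1] (Theorem 5).

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 proves the two lemmas. Section 5 states the results and finishes the proof of sufficiency. The other proofs are in the appendices, on which Theorem 1 does not depend.

## 2 Related Work

### 2.1 Infinite Compositions with Summable Errors

Xu and Zhang [2] proved convergence of deep networks whose weight matrices are summable perturbations of the identity. Elsner, Koltracht and Neumann [3] studied products of nonlinear paracontractions in finite dimensions. Butnariu, Reich and Zaslavski [4] showed that summable errors preserve convergence of nonexpansive iterations. Pustylnik, Reich and Zaslavski [5] gave examples in which summability cannot be dropped.

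The shortest earlier route to sufficiency that we know is the quasi-Fejér method; see Combettes [6]. For a fixed input, it shows that the distances to fixed points converge, sums the descent inequality to make the residuals vanish, identifies a cluster point as a fixed point, and deduces convergence. The pointwise form of Theorem 1 should therefore be regarded as known.

We keep the standard Fejér tail estimate [6, 7] as Lemma 1. We replace the other steps by a single comparison of consecutive layers (Lemma 2), in the spirit of LaSalle's invariance principle [8]. The perturbations in Theorem 3 use the anchoring device of Halpern [9].

### 2.2 Iterations in Infinite Dimensions

Theorem 5 is classical in substance. It combines the arguments of Opial [10], Browder [11] and Reich [12] with summable errors as in [4], and we claim no novelty for it.

Genel and Lindenstrauss [13] showed that firmly nonexpansive iterates need not converge in norm. Bauschke and Tung [14] gave a simpler example, in which each step is orthogonal to the next iterate. Our auxiliary map in Appendix B.1 has the same geometry. It is also known that quasi-nonexpansive maps can violate the demiclosedness principle [15]. Theorem 4 shows that a bound on the Lip number does not restore weak convergence.

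## 3 Formulation of the Existence Problem

### 3.1 Prerequisites

As in [1], $D$ is a nonempty closed bounded convex subset of a uniformly convex Banach space $X$. The existence theorems in [1, Section 5] are stated at *finite width*, that is, for $X=\mathbb R^n$. In that case $D$ is compact.

A *block* is a Lipschitz map $T:D\to D$. We write $L(T)$ for its least Lipschitz constant, $\mathrm{Fix}(T)$ for its fixed point set, and $\mathrm{Lip}(T)=\lim_n L(T^n)^{1/n}$ for its *Lip number*. The block is *nonexpansive* if $L(T)\le1$.

**Definition 1.** A map $T:D\to D$ is *quasi-asymptotically regular* (QAR) if there is a strictly increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that
$$\|Tx-p\|\le\|x-p\|-\psi(\|x-Tx\|)\qquad(x\in D,\ p\in\mathrm{Fix}(T)).\tag{1}$$
A *generalized projection operator* is a QAR block with $\mathrm{Lip}(T)\le1$.

The further requirement in [1] that $T$ be the identity on $\mathrm{Fix}(T)$ holds automatically. That paper also uses the squared condition
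$$\|Tx-p\|^2\le\|x-p\|^2-\gamma\|x-Tx\|^2\tag{2}$$
with $\gamma>0$. It implies (1) with $\psi(t)=\gamma t^2/(1+2\operatorname{diam}D)$.

**Example 1.** Suppose that $p\in D$, $0\le c<1$, and $\|Tx-p\|\le c\|x-p\|$ on $D$. Then $\mathrm{Fix}(T)=\{p\}$ and $\|x-Tx\|\le(1+c)\|x-p\|$. Hence (2) holds with $\gamma=(1-c)/(1+c)$, and $T$ is QAR.

### 3.2 The Claimed Criterion

**Definition 2.** Put $A_0=I$ and $A_k=T_k\circ\cdots\circ T_1$. If $A_k$ converges to a map $T^*$, the *limit architecture* with input embedding $f_0$ is $T^*\circ f_0$.

**Claim** ([1, Theorem 5]). *For QAR blocks $T_1,T_2,\dots$, the limit architecture exists if and only if both of the following hold:*

(i) *$\mathrm{Lip}(T_i)\le1$ for all sufficiently large $i$;*

(ii) *$\sum_i\|T_i-T\|<\infty$ for some generalized projection operator $T$.*

The norm in (ii) is not specified in [1]. We use $\|U\|_\infty=\sup_{x\in D}\|Ux\|$. The other norm considered there is $L(\cdot)$, on maps vanishing at $0\in D$. For such maps $\|U\|_\infty\le L(U)\operatorname{diam}D$, so our sufficiency results cover that reading too.

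As modes of convergence, [1] refers to both $L^2$ convergence and weak convergence. Uniform convergence of $A_k$ implies both. In particular, it gives $A_k\circ f_0\to T^*\circ f_0$ in $L^2(\mu)$ for every finite measure $\mu$ and every measurable $D$-valued $f_0$.

## 4 Research Tools

In this section $T:D\to D$ is continuous and QAR, $F=\mathrm{Fix}(T)$ is nonempty, and the maps $T_i:D\to D$ are arbitrary. Set
$$d(x)=\operatorname{dist}(x,F),\qquad a_k=\sup_{x\in D}d(A_kx),\qquad\epsilon_i=\|T_i-T\|_\infty,\qquad r_k=\sum_{i>k}\epsilon_i.$$

### 4.1 The Tail Estimate

**Lemma 1.** *For $m\ge k$ we have $\|A_m-A_k\|_\infty\le2a_k+r_k$.*

*Proof.* Let $p\in F$. By (1), applying $T_i$ increases the distance to $p$ by at most $\epsilon_i$. Hence
$$\|A_mx-A_kx\|\le\|A_mx-p\|+\|A_kx-p\|\le2\|A_kx-p\|+r_k.$$
Take the infimum over $p$, then the supremum over $x$. ∎

### 4.2 Comparison of Consecutive Layers

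**Lemma 2.** *If $D$ is compact and $\epsilon_i\to0$, then $a_k\to0$.*

*Proof.* Let $a=\limsup_k a_k$, and choose $k_j\to\infty$ and $x_j\in D$ with $d(A_{k_j}x_j)\to a$. Along a subsequence, the outputs $y_j=A_{k_j-1}x_j$ of the preceding layer converge to some $y\in D$. Then $d(y)\le a$, because $d(y_j)\le a_{k_j-1}$. Also $d(Ty)=a$, because $A_{k_j}x_j=T_{k_j}y_j\to Ty$. Applying (1) with a point $p\in F$ nearest to $y$ gives
$$a=d(Ty)\le d(y)-\psi(\|y-Ty\|)\le a-\psi(\|y-Ty\|).$$
Thus $Ty=y\in F$, and $a=d(Ty)=0$. ∎

## 5 Conditions for Existence of the Limit Architecture

### 5.1 Sufficiency at Finite Width

**Theorem 1.** *Let $D$ be compact, and let $T:D\to D$ be continuous and QAR. If the maps $T_i:D\to D$ satisfy $\sum_i\|T_i-T\|_\infty<\infty$, then $A_k$ converges uniformly to a map $T^*:D\to\mathrm{Fix}(T)$. In particular, at finite width, (ii) alone implies that the limit architecture exists.*

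*Proof.* By Brouwer's theorem, a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. Schauder's extension gives the same in any Banach space. So $F\ne\emptyset$. By Lemmas 1 and 2,
$$\sup_{m\ge k}\|A_m-A_k\|_\infty\le2a_k+r_k\longrightarrow0.$$
Hence $A_k$ converges uniformly. The limit takes values in the closed set $F$ because $a_k\to0$. ∎

**Remark 1.**

(a) The proof uses no dual operator, spectral theory, weak topology or Lipschitz bound. Compared with the quasi-Fejér method, it omits the convergence lemma for perturbed monotone sequences and the summation of residuals. It also treats all inputs at once.

(b) The proof extends to the unbounded domain $\mathbb R^n$ if $F\ne\emptyset$, an assumption needed to exclude translations. It is enough that $\|T_ix-Tx\|\le\delta_i(1+\|x\|)$ with $\sum_i\delta_i<\infty$. Indeed, for $p\in F$,
$$1+\|T_ix-p\|\le\bigl(1+(1+\|p\|)\delta_i\bigr)\bigl(1+\|x-p\|\bigr).$$
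So all trajectories from a bounded set $B$ stay in one closed ball. Take the supremum in $a_k$ over $B$ and the supremum in $\epsilon_i$ over that ball. The proofs of both lemmas then apply unchanged and give uniform convergence on $B$. The case $T=I$ contains the matrix product result of Xu and Zhang quoted in [1].

(c) Uniform convergence cannot be improved to convergence in $L(\cdot)$. The map $Tx=x-x^2/2$ on $[0,1]$ is nonexpansive and satisfies (1) with $\psi(t)=t$. Its iterates tend to $0$, but $(T^n)'(0)=1$.

### 5.2 Necessity and a Corrected Equivalence

The next two theorems are proved in Appendix A.

**Theorem 2.** *On the Euclidean square $D=[0,1]^2$, each of the following occurs for some piecewise linear QAR blocks with $A_k\to0$ uniformly:*

(a) *condition (i) holds and condition (ii) fails;*

(b) *condition (ii) holds and $\mathrm{Lip}(T_i)=2$ for every $i$;*

(c) *both conditions fail, and $A_k=0$ for all $k\ge2$.*

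*Case (c) refutes the Claim for every choice of norm in (ii) and every mode of convergence.*

Summability does become necessary if convergence is required for every admissible perturbation of a block with several fixed points.

**Theorem 3.** *Let $D$ be compact, let $T$ be a QAR block, and let $\delta_i\ge0$ tend to $0$. The following are equivalent.*

(a) *For every sequence of QAR blocks with $\|T_i-T\|_\infty\le\delta_i$, the maps $A_k$ converge pointwise.*

(b) *Either $\sum_i\delta_i<\infty$, or $T$ has exactly one fixed point.*

*When these hold, the convergence is uniform. If $T$ is nonexpansive, the equivalence remains true with (a) restricted to nonexpansive blocks, which all satisfy (i).*

**Remark 2.** Two steps of the necessity argument in [1, Appendix B.3] fail. The first treats $L(T^n)\to\infty$ as incompatible with convergence of $T^n$. The block $G_{1/2}$ of Appendix A.1 has both properties, with uniform convergence. The second bounds $\|A_k-T^k\|$ from above by a multiple of $\sum_{i\le k}\epsilon_i$, and then infers that this sum is bounded. That inference would require a lower bound.

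### 5.3 Infinite Dimensions

The sufficiency argument in the appendix of [1] is written for a Banach space and ends with weak convergence. It treats $T$ as nonexpansive, although only $\mathrm{Lip}(T)\le1$ is assumed. The next two theorems, proved in Appendix B, show that the difference matters.

**Theorem 4.** *There are a closed bounded convex set $D$ in a Hilbert space, a generalized projection operator $T:D\to D$ with $\mathrm{Fix}(T)=\{0\}$, and a point $x\in D$ such that $T^nx$ does not converge weakly. Thus the blocks $T_i=T$ satisfy (i) and (ii) but have no limit architecture.*

Recall that $X$ satisfies *Opial's condition* if $x_k\rightharpoonup p$ and $q\ne p$ imply $\liminf\|x_k-p\|<\liminf\|x_k-q\|$.

**Theorem 5.** *Suppose that $X$ satisfies Opial's condition or has a Fréchet differentiable norm. If (ii) holds with $T$ nonexpansive, then for every $x\in D$ the sequence $A_kx$ converges weakly to a fixed point of $T$.*

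## 6 Conclusions

At finite width, the condensing property implies existence of the limit architecture by one triangle inequality and one compactness argument. Given that property, the Lip numbers of the blocks play no role. Neither condition of [1] is necessary, so a large Lip number does not by itself rule out a limit architecture. Theorem 3 gives a sense in which summability is sharp. We make no claim about the optimization and statistical estimates of [1].

## Appendix A: Proof Details for Section 5.2

### A.1 Proof of Theorem 2

For $0<c\le\frac12$, define a block on $[0,1]^2$ by
$$G_c(s,t)=(cs,\ \min\{2t,cs\}).$$
We have $\|G_cx\|\le\sqrt2\,c\|x\|\le\|x\|/\sqrt2$, so $G_c$ is QAR by Example 1. Induction gives
$$G_c^n(s,t)=(c^ns,\ \min\{2^nt,c^ns\}).$$
This formula shows that $L(G_c^n)\le2^n+1$. Taking $s=1$ and $t$ small shows that $L(G_c^n)\ge2^n$. Hence $\mathrm{Lip}(G_c)=2$.

Every block below satisfies $\|T_ix\|\le\|x\|/\sqrt2$. So each is QAR, and $A_k\to0$ uniformly.

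(a) Take $T_i=I/(i+1)$. Then (i) holds. The only candidate in (ii) is $T=0$, and $\sum_i\|T_i\|=\|I\|\sum_i1/(i+1)=\infty$.

(b) Take $T_i=G_{2^{-i}}$. Then $\mathrm{Lip}(T_i)=2$ and $\|T_i\|_\infty\le2^{1-i}$, so (ii) holds with $T=0$.

(c) Take $T_i=G_{1/2}$ for odd $i$ and $T_i=0$ for even $i$. Then $A_k=0$ for $k\ge2$. Condition (i) fails at every odd index. The sequence $(T_i)$ alternates between two distinct maps, so it converges in no norm, and (ii) fails. ∎

### A.2 Proof of Theorem 3

As in Theorem 1, $F=\mathrm{Fix}(T)$ is nonempty. If $\sum_i\delta_i<\infty$, Theorem 1 gives uniform convergence. If $F=\{p\}$, Lemma 2 says that $A_k\to p$ uniformly. So (b) implies (a).

Now suppose that $\sum_i\delta_i=\infty$ and that $F$ contains points $p\ne q$. Put $\Delta=\operatorname{diam}D$ and $t_i=\min\{\frac12,\delta_i/\Delta\}$. Since $\sum_it_i=\infty$, the positive integers split into consecutive finite intervals $J_1,J_2,\dots$ with $\prod_{i\in J_j}(1-t_i)\le2^{-j}$. For $i\in J_j$, let $b_i=p$ if $j$ is odd and $b_i=q$ if $j$ is even. Define
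$$T_ix=(1-t_i)Tx+t_ib_i.$$
By convexity of $D$ this is a block, and it is nonexpansive if $T$ is. Moreover $\|T_i-T\|_\infty\le t_i\Delta\le\delta_i$, and (1) gives
$$\|T_ix-b_i\|\le(1-t_i)\|x-b_i\|.\tag{3}$$
If $t_i>0$, then $T_i$ is QAR by Example 1. If $t_i=0$, then $T_i=T$.

By (3), at the last index $k$ of $J_j$, every point $A_kx$ lies within $2^{-j}\Delta$ of $p$ when $j$ is odd, and of $q$ when $j$ is even. So $A_kx$ diverges for every $x$, and (a) fails. ∎

## Appendix B: Proof Details for Section 5.3

### B.1 Proof of Theorem 4

We first build a map $S$ with an orbit of infinite length. We then use its step lengths to rotate an extra coordinate.

**Step 1: The auxiliary map.** In the real space $\ell^2(\mathbb Z)$, let
$$C=\{y:\|y\|\le1,\ y_j\ge0\text{ for all }j\},\qquad(My)_j=\tfrac14(y_{j-1}+2y_j+y_{j+1}).$$
The operator $M$ has Fourier multiplier $\cos^2(\xi/2)$. So it is self-adjoint, satisfies $0\le M\le I$, and has no eigenvectors. For $y\in C$, the vector $M^ky$ is a convex combination of $2k+1$ translates of $y$, all nonnegative. Keeping only the term of largest weight gives
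$$\|M^ky\|\ge\|y\|/(2k+1).\tag{4}$$

Put $S0=0$. For $y\in C\setminus\{0\}$, let $Sy=\langle y,My\rangle My/\|My\|^2$, the orthogonal projection of $y$ onto the line spanned by $My$. Then $S$ maps $C$ into $C$, and
$$\|Sy\|^2=\|y\|^2-h(y)^2,\qquad\text{where }h(y)=\|y-Sy\|.\tag{5}$$
Since $M$ has no eigenvectors, $\mathrm{Fix}(S)=\{0\}$. For a unit vector $u\in C$, write $u_k=M^ku/\|M^ku\|$. By induction,
$$S^n(ru)=r\Bigl(\prod_{k=0}^{n-1}\langle u_k,u_{k+1}\rangle\Bigr)u_n\qquad(0\le r\le1).\tag{6}$$

**Step 2: $L(S^n)=O(n^2)$.** For nonzero vectors $v,v'$, the triangle inequality gives
$$\Bigl\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Bigr\|\le\frac{2\|v-v'\|}{\|v\|}.\tag{7}$$
By (4) and (7), the map $u\mapsto u_k$ is $(4k+2)$-Lipschitz. Unit vectors occur in $2n+1$ places on the right of (6). Changing them one at a time shows that $S^n$ is $\Lambda_n$-Lipschitz on the unit vectors of $C$, where $\Lambda_n=(2n+1)(4n+2)$. For nonzero $y=ru$ and $y'=r'u'$ in $C$, another use of (7) gives
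$$\|S^ny-S^ny'\|\le r\Lambda_n\|u-u'\|+|r-r'|\le(2\Lambda_n+1)\|y-y'\|.$$
If $y$ or $y'$ is zero, the same bound follows from (5).

**Step 3: An orbit of infinite length.** Fix a unit vector $u\in C$. Put $m_k=\langle M^ku,u\rangle$ and $\rho_k=m_{k+1}/m_k$. Since $M^ku\ge2^{-k}u$ coordinatewise, we have $m_k>0$ and $\rho_0\ge\frac12$. Since $0\le M\le I$, we have $\rho_k\le1$. The Cauchy–Schwarz inequality for the form $\langle M^k\cdot,\cdot\rangle$ gives $m_{k+1}^2\le m_km_{k+2}$. So $\rho_k$ is nondecreasing, as in the classical power method. By (6),
$$\|S^nu\|^2=\prod_{k<n}\frac{\rho_{2k}}{\rho_{2k+1}}\ge\prod_{k<n}\frac{\rho_{2k}}{\rho_{2k+2}}=\frac{\rho_0}{\rho_{2n}}\ge\frac12.\tag{8}$$
A norm limit of $S^nu$ would thus be a nonzero fixed point of $S$, and there is none. Hence $\sum_kh(S^ku)=\infty$. On the other hand, (5) gives $\sum_kh(S^ku)^2\le1$, so $h(S^ku)\to0$.

**Step 4: The block.** Identify $\mathbb R^2$ with $\mathbb C$, and let $D=\{z:|z|\le1\}\times C\subset\mathbb R^2\oplus\ell^2(\mathbb Z)$. Let $P_r$ be the nearest-point projection onto the disc $\{|z|\le r\}$. Define
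$$T(z,y)=\bigl(e^{\mathrm ih(y)}P_{\|Sy\|}z,\ Sy\bigr).$$
Then $T$ maps $D$ into $D$, and $\mathrm{Fix}(T)=\{0\}$. Each $P_r$ commutes with rotations, and $P_rP_s=P_r$ for $r\le s$. Therefore, for $n\ge1$,
$$T^n(z,y)=\bigl(e^{\mathrm i\theta_n(y)}P_{\|S^ny\|}z,\ S^ny\bigr),\qquad\theta_n(y)=\sum_{k<n}\|S^ky-S^{k+1}y\|.\tag{9}$$
Since $|P_rz-P_{r'}z'|\le|z-z'|+|r-r'|$, Step 2 gives $L(T^n)=O(n^3)$. So $T$ is a block with $\mathrm{Lip}(T)\le1$.

For $x=(z,y)$, put $w=P_{\|Sy\|}z$ and $h=h(y)$. Using $|z-w|=|z|-|w|$, $|w|\le1$ and (5), we obtain
$$\|x\|^2-\|Tx\|^2\ge|z-w|^2+h^2,$$
$$\|x-Tx\|^2\le(|z-w|+h)^2+h^2\le3\bigl(|z-w|^2+h^2\bigr).$$
So (2) holds with $\gamma=\frac13$, and $T$ is a generalized projection operator.

Finally, take $x=(\frac12,u)$. By (8) and (9), the first coordinate of $T^nx$ is $\frac12e^{\mathrm i\theta_n(u)}$. By Step 3, $\theta_n(u)\to\infty$ with increments tending to $0$. This coordinate therefore accumulates at every point of the circle of radius $\frac12$, and $T^nx$ has no weak limit. ∎

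### B.2 Proof of Theorem 5

Write $e(x)=\|x-Tx\|$ and $F=\mathrm{Fix}(T)$, and define $\epsilon_i$ and $r_k$ as in Section 4. A uniformly convex space is reflexive, so $D$ is weakly sequentially compact.

**Step 1: Approximate segments.** For each $\eta>0$ there is $\delta(\eta)\in(0,\eta]$ with the following property. If $a,b,v\in D$ and $t\in[0,1]$ satisfy
$$\|v-a\|\le t\|a-b\|+\delta(\eta),\qquad\|v-b\|\le(1-t)\|a-b\|+\delta(\eta),$$
then $\|v-(1-t)a-tb\|\le\eta$.

Suppose not. Take counterexamples $a_n,b_n,v_n,t_n$ with errors tending to $0$, with $t_n\to t$, and with $\|a_n-b_n\|\to\ell$. For a contradiction it suffices to show that $v_n-(1-t)a_n-tb_n\to0$. This is immediate if $t(1-t)\ell=0$. Otherwise put
$$\alpha_n=\frac{v_n-a_n}{t\ell},\qquad\beta_n=\frac{b_n-v_n}{(1-t)\ell}.$$
Both have norm at most $1+o(1)$, and $\|t\alpha_n+(1-t)\beta_n\|\to1$. Uniform convexity gives $\alpha_n-\beta_n\to0$. Multiplying by $t(1-t)\ell$ gives the required limit.

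**Step 2: If $y_j\rightharpoonup z$ in $D$ and $e(y_j)\to0$, then $z\in F$.** Apply Step 1 with $v=T((1-t)a+tb)$. It shows that $e\le\eta$ on the segment $[a,b]$ whenever $e(a),e(b)\le\delta(\eta)$.

Given $\eta_0>0$, put $\eta_j=\delta(\eta_{j-1})$ and pass to a subsequence with $e(y_j)\le\eta_j$ for $j\ge1$. For each $m$, downward induction on $j$ gives $e\le\eta_{j-1}$ on $\operatorname{conv}\{y_j,\dots,y_m\}$. Thus $e\le\eta_0$ on the closed convex hull of the subsequence, which contains $z$. Since $\eta_0$ was arbitrary, $e(z)=0$.

In particular $F\ne\emptyset$. Indeed, for a fixed $b\in D$, the fixed points $y_j$ of the contractions $(1-\frac1j)T+\frac1jb$ satisfy $e(y_j)\to0$ and have a weakly convergent subsequence.

**Step 3: There is only one weak cluster point.** Let $x_k=A_kx$. For $p\in F$, (1) gives
$$\|x_{k+1}-p\|+r_{k+1}\le\|x_k-p\|+r_k-\psi(e(x_k)).$$
So $\lim_k\|x_k-p\|$ exists and $e(x_k)\to0$. By Step 2, every weak subsequential limit of $(x_k)$ lies in $F$. Suppose that $p\ne q$ are two such limits.

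Under Opial's condition we get $\lim\|x_k-p\|<\lim\|x_k-q\|$ and also the reverse inequality, a contradiction.

Suppose instead that the norm is Fréchet differentiable. Fix $t\in(0,1)$ and put $w_k=(1-t)p+tx_k$. For $m\ge k$, nonexpansiveness gives $\|x_m-T^{m-k}x_k\|\le r_k$. Hence $v=T^{m-k}w_k$ satisfies
$$\|v-p\|\le t\|x_k-p\|,\qquad\|v-x_m\|\le(1-t)\|x_k-p\|+r_k,\qquad\|v-q\|\le\|w_k-q\|.$$
Since $\|x_k-p\|$ converges, Step 1 with $a=p$ and $b=x_m$ gives $\|v-w_m\|\to0$ as $k\to\infty$, uniformly in $m\ge k$. Thus $\sup_{m\ge k}\|w_m-q\|\le\|w_k-q\|+o(1)$, and $\lim_k\|w_k-q\|$ exists.

Let $\varphi\in X^*$ be the derivative of the norm at $p-q$. As $t\to0$,
$$\|w_k-q\|=\|p-q\|+t\,\varphi(x_k-p)+o(t)$$
uniformly in $k$. So $\limsup_k\varphi(x_k)-\liminf_k\varphi(x_k)\le o(t)/t$, and $\varphi(x_k)$ converges. It follows that $\varphi(p)=\varphi(q)$, which contradicts $\varphi(p-q)=\|p-q\|>0$.

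In both cases $(x_k)$ has a single weak subsequential limit, so it converges weakly to a point of $F$. ∎
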